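# Envelope Theorems for Lipschitz Programs with Partial Gradients: Sharper Bounds Outside a σ-Porous Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the Dini derivatives of the value function of a finite-dimensional Lipschitz program by Dini derivatives of the Lagrangian, using only the multipliers of the program at the given parameter. We assume that the constraints can be penalized exactly at the solution considered and that the value function is pointwise Lipschitz. Both properties follow from the generalized Mangasarian–Fromovitz condition together with Clarke's compactness hypothesis. The bounds hold for all such solutions and all directions, at every parameter outside one σ-porous set. There they are at least as tight as the partial-gradient bounds stated by Morand, Reffett and Tarafdar, and as the standard bounds built from joint Clarke or limiting gradients. The exceptional set cannot be reduced: the partial-gradient bounds can fail at every point of any prescribed σ-porous set. The bounds can nevertheless be integrated along every Lipschitz path on which the assumptions hold. Applications concern Bellman equations with locally Lipschitz solutions and a class of saddle-point programs with arbitrary choice sets.

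**Keywords** Envelope theorem · Lipschitz program · Partial Clarke gradient · Dini derivative · Porous set · Dynamic programming

## 1 Introduction

An envelope theorem lets an economist obtain the marginal value of a parameter from a single solved problem. One finds a solution and its multipliers with the parameter held fixed, and then differentiates the Lagrangian with the solution held fixed. Much of the usefulness of the theorem comes from keeping these two operations separate.

Nonsmooth sensitivity analysis has largely given up this separation. Gauvin and Dubeau [1] bounded the Dini derivatives of the value function of a smooth program. The Lipschitz versions of Clarke [2] and Rockafellar [3] use generalized gradients taken jointly in the choice and the parameter. So do the limiting and directional refinements of Mordukhovich et al. [4], Bai and Ye [5], and Mao and Ye [6]. The Dini bounds of Bai and Ye [7] concern continuously differentiable data. Pauwels [8] and Bolte et al. [9] obtain exact formulas along paths, for programs definable in an o-minimal structure. Milgrom and Segal [10] differentiate in the parameter alone, but their treatment of parameter-dependent constraints rests on concavity and continuous derivatives.

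Morand, Reffett and Tarafdar [11, Theorem 3.1] state bounds of the separated form, with partial Clarke gradients. Their assumptions are a generalized Mangasarian–Fromovitz constraint qualification (GMFCQ) and a compactness hypothesis of Clarke. With the usual meaning of a partial gradient, these bounds can fail (Example 3.1). The results based on joint gradients do not tell us whether they hold even almost everywhere.

We determine how large the set of failure can be, and prove a stronger theorem on its complement. Section 2 replaces the assumptions of [11] by two of their consequences: exact penalization at a solution, and calmness (pointwise Lipschitz continuity) of the value function. Under these assumptions, Theorem 3.1 gives bounds at every parameter outside a single σ-porous set, which is both null and meager. Dini derivatives take the place of Clarke gradients in the parameter, and each solution separately yields an upper and a lower bound.

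These bounds are never wider than the standard joint-gradient bounds (Proposition 3.1), and they can be exact on a set of positive measure where the latter leave a gap (Example 3.2). They can be integrated along any Lipschitz path on which the assumptions hold, even a path inside the exceptional set (Theorem 3.2). Theorem 3.3 shows that every σ-porous set consists of exceptional points for some program, and that Clarke multipliers cannot be replaced by classical ones. Section 4 gives two applications.

Our method comes from real analysis: one splits a set into countably many pieces on which an estimate is uniform, and discards the points of porosity of each piece. It has been used to compare one-sided, partial and total derivatives of a given function; see Evans and Humke [12], Preiss and Zajíček [13], Zajíček [14, 15], and the related work of Bessis and Clarke [16]. Those results cannot simply be applied to the primitives, since the whole graph of the solution correspondence may be a porous set. The new step, Lemma 2.1, decomposes the parameter space according to the prices that support a solution, and handles all solutions at once.

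## 2 Lipschitz Programs

We study the programs
$$V(s)=\sup\{f(a,s): a\in A,\ G(a,s)\in C\},\tag{1}$$
where $A\subset\mathbb R^n$ and $S\subset\mathbb R^m$ are open, $s\in S$, $G=(g,h)$, and $C=\mathbb R^p_-\times\{0\}\subset\mathbb R^{p+q}$. The program is *Lipschitz* if $f$ and $G$ are locally Lipschitz on $A\times S$. We write $D(s)$ for the feasible set, $A^*(s)$ for the set of solutions, and $d_C$ for the Euclidean distance to $C$. For $\pi=(\lambda,\mu)$, the Lagrangian is
$$L(a,s,\pi)=f(a,s)-\pi\cdot G(a,s).$$

The symbol $\partial_a$ denotes the Clarke gradient, or generalized Jacobian, in $a$ with $s$ held fixed, and similarly for $\partial_s$. Appendices A and B recall the Dini derivatives, the calculus rules and the notion of porosity.

### 2.1 Multipliers and Constraint Qualifications

**Definition 2.1** For $a\in D(s)$, let $K(a,s)$ be the set of $\pi=(\lambda,\mu)$ such that
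$$\lambda\ge0,\qquad \lambda\cdot g(a,s)=0,\qquad 0\in\partial_aL(a,s,\pi).$$
For $c>0$, let $K_c(a,s)$ be the compact set $\{\pi\in K(a,s):|\pi|\le c\}$.

The two assumptions of [11] are the following; the first goes back to Hiriart-Urruty [17].

**Definition 2.2** Let $\bar g$ collect the inequality constraints active at $(a,s)$. The *GMFCQ* holds at $a\in A^*(s)$ if every matrix in $\partial_ah(a,s)$ has rank $q$ and there is $y\in\mathbb R^n$ such that $\gamma y<0$ and $\upsilon y=0$ for all $(\gamma,\upsilon)\in\partial_a(\bar g,h)(a,s)$.

**Criterion 2.1** (Clarke's hypothesis at $s$) *$V(s)$ is finite, and there are a compact $\Lambda\subset A$ and $\varepsilon_0>0$ such that $A^*(s')$ meets $\Lambda$ whenever $|s'-s|<\varepsilon_0$ and $V(s')\ge V(s)-\varepsilon_0$.*

In place of the GMFCQ we use exact penalization, which is the local form of Clarke's calmness condition for a program (Burke [18]).

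**Criterion 2.2** (Exact penalty at $a\in A^*(s)$, with constant $c>0$) *For all $b$ near $a$,*
$$f(b,s)\le V(s)+c\,d_C(G(b,s)).$$

### 2.2 Calm Value Functions

For an integer $k\ge1$, let $S_k^-$ be the set of $s$ such that $V(s)$ is finite and
$$V(s')\ge V(s)-k|s'-s|\quad\text{whenever }s'\in S,\ |s'-s|<1/k.$$
Define $S_k^+$ likewise by the inequality $V(s')\le V(s)+k|s'-s|$. We call $V$ *calm from below* at the points of $\bigcup_kS_k^-$, *calm from above* at the points of $\bigcup_kS_k^+$, and *calm* where both hold.

**Proposition 2.1**

(a) *If the GMFCQ holds at $a\in A^*(s)$, then Criterion 2.2 holds at $a$ for some $c$, and $V$ is calm from below at $s$.*

(b) *If Criterion 2.1 holds at $s$ and Criterion 2.2 holds at every $a\in A^*(s)$, then $V$ is calm from above at $s$.*

(c) *Every bounded function $W:\mathbb R^m\to\mathbb R$ that is calm at each point is the value function of a Lipschitz program satisfying Criterion 2.1 at every parameter and the GMFCQ at every solution.*

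*Proof* (a) By Lemma C.1, there is $c_0$ such that
$$d(b,D(s'))\le c_0\big(d_C(G(b,s))+|s'-s|\big)$$
for $(b,s')$ near $(a,s)$. Since $f$ is locally Lipschitz, taking $s'=s$ gives the first claim, and taking $b=a$ gives the second.

(b) Otherwise there are $s_k\to s$ with $V(s_k)>V(s)+k|s_k-s|$. For large $k$ choose $a_k\in A^*(s_k)\cap\Lambda$, and pass to a subsequence converging to some $a$. By continuity, $a\in D(s)$ and $f(a,s)\ge V(s)$, so $a\in A^*(s)$. Let $M$ be a Lipschitz constant of $f$ and $G$ near $(a,s)$. Then $d_C(G(a_k,s))\le M|s_k-s|$, and Criterion 2.2 gives
$$V(s_k)\le f(a_k,s)+M|s_k-s|\le V(s)+M(1+c)|s_k-s|,$$
a contradiction.

(c) Consider the Pasch–Hausdorff envelopes
$$W_k^+(s)=\sup_{s'}\{W(s')-k|s'-s|\},\qquad W_k^-(s)=\inf_{s'}\{W(s')+k|s'-s|\}.$$
They are $k$-Lipschitz, uniformly bounded, and satisfy $W_k^-\le W\le W_k^+$. Since $W$ is bounded and calm, both equal $W(s)$ at any given $s$ once $k$ is large. Maximize $a\in\mathbb R$ subject to
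$$g(a,s)=\sum_{k\ge1}2^{-k}\big[(a-W_k^+(s))^+-(W_k^-(s)-a)^+\big]\le0.$$
The function $g$ is Lipschitz. Each bracket is nondecreasing in $a$, vanishes at $a=W(s)$, and equals $a-W(s)$ for large $k$. Hence $D(s)=\,]-\infty,W(s)]$ and $\partial_ag(a,s)\subset\,]0,\infty[$. Thus $V=W$, the GMFCQ holds with $y=-1$, and Criterion 2.1 holds because $W$ is bounded. □

Taking $W(s)=s\sin(1/s)$ shows that the Lipschitz conclusion of [11, Theorem 2.1] is not available with partial gradients. Calmness is all that those hypotheses provide.

### 2.3 Supporting Prices

The next definition and lemma need no Lipschitz structure in the choice variable. For their purposes:

- $A$ is any second countable topological space, for instance any set with the trivial topology;
- $f$ and $G$ are arbitrary, $G$ takes values in a normed space $Y$, and $C\subset Y$;
- multipliers belong to a fixed norm separable set $P\subset Y^*$.

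**Definition 2.3** A nonempty norm compact set $\Pi\subset P$ *supports* $a\in A^*(s)$ if $\pi\cdot G(a,s)=0$ for all $\pi\in\Pi$ and, for every $\varepsilon>0$, there are a neighborhood $U$ of $a$ and $\delta>0$ such that
$$f(b,s)\le V(s)+\max_{\pi\in\Pi}\pi\cdot r+\varepsilon|r|\quad\text{whenever }b\in U,\ |r|<\delta,\ G(b,s)-r\in C.\tag{2}$$

Condition (2) involves one value of the parameter only. Outside a small set, it also constrains the program at nearby values.

**Lemma 2.1** *There is a σ-porous set $N_1\subset S$ with the following property. Let $s\notin N_1$, let $V$ be calm from below at $s$, and let $\Pi$ support $a\in A^*(s)$. Let $t_i\downarrow0$ and $a_i\to a$, and suppose that*
$$|s_i-s|+|G(a_i,s_i)-G(a,s)|=O(t_i),$$
*and that the maps $(f,G)(a_i,\cdot)$ share a Lipschitz constant on a neighborhood of $s$. Then*
$$V(s_i)\ge\min_{\pi\in\Pi}L(a_i,s_i,\pi)-o(t_i).$$

*Proof* Let $U$ range over a countable base of $A$, $Q$ over the nonempty finite subsets of a countable dense subset of $P$, $\varepsilon$ over the positive rationals, and $k$ over the positive integers. Define $E(U,Q,\varepsilon,k)$ as the set of $e\in S_k^-$ such that
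$$f(b,e)\le V(e)+\max_{\pi\in Q}\pi\cdot r+2\varepsilon|r|\quad\text{whenever }b\in U,\ |r|<1/k,\ G(b,e)-r\in C.$$
There are countably many such sets $E$. Let $N_1$ be the union of the sets $E^{\rm por}$ (Appendix B).

Take $s$, $a$ and $\Pi$ as in the statement, and fix a rational $\varepsilon>0$. Choose $Q$ within Hausdorff distance $\varepsilon$ of $\Pi$. By (2), $s$ belongs to $E=E(U,Q,\varepsilon,k)$ for some $U\ni a$ and some $k$.

Let $e\in E$ and $b\in U$, and put $r=G(b,e)-G(a,s)$. Then $G(b,e)-r=G(a,s)\in C$, and $\pi\cdot r=\pi\cdot G(b,e)$ for $\pi\in\Pi$. Therefore, if $|r|<1/k$,
$$V(e)\ge\min_{\pi\in\Pi}L(b,e,\pi)-3\varepsilon\,|G(b,e)-G(a,s)|.\tag{3}$$

Since $s\in E\setminus E^{\rm por}$, there are $e_i\in E$ with $|e_i-s_i|=o(t_i)$. As $e_i\in S_k^-$, we have $V(s_i)\ge V(e_i)-o(t_i)$. For large $i$, apply (3) at $(a_i,e_i)$. Replacing $e_i$ by $s_i$ on its right side costs $o(t_i)$, by the common Lipschitz constant. Hence
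$$\liminf_i\frac{V(s_i)-\min_\Pi L(a_i,s_i,\pi)}{t_i}\ge-3\varepsilon\limsup_i\frac{|G(a_i,s_i)-G(a,s)|}{t_i}.$$
The upper limit is finite and does not depend on $\varepsilon$, which is arbitrary. □

We return to Lipschitz programs. The next lemma is a local form of the classical estimate for right-hand-side perturbations [2, 3]; we prove the version that we need.

**Lemma 2.2** *If Criterion 2.2 holds at $a\in A^*(s)$ with constant $c$, then $K_c(a,s)$ is nonempty and supports $a$.*

*Proof* We omit the fixed argument $s$. For small $\delta>0$, let $\zeta_\delta(b)=((|b-a|-\delta)^+)^2$, a $C^1$ function, and
$$H_\delta(r)=\max_{|b-a|\le2\delta}\{f(b)-c\,d_C(G(b)-r)-\zeta_\delta(b)\}.$$
Then $H_\delta$ is $c$-Lipschitz and $H_\delta(0)=V$. Let $|r|<\delta^2/(2c)$. On the sphere $|b-a|=2\delta$ the maximand is at most $V+c|r|-\delta^2<V-c|r|\le H_\delta(r)$, so all maximizers are interior.

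Suppose that $H_\delta$ has a gradient $\pi$ at such an $r$, and let $b$ be a maximizer. The function $r'\mapsto f(b)-c\,d_C(G(b)-r')-\zeta_\delta(b)$ lies below $H_\delta$ and touches it at $r$. Since $d_C$ is convex,
$$\pi\in c\,\partial d_C(G(b)-r).\tag{4}$$
For $b'$ near $b$, use $b'$ as a candidate in $H_\delta(r+G(b')-G(b))$. This gives
$$f(b')-f(b)-\zeta_\delta(b')+\zeta_\delta(b)\le\pi\cdot(G(b')-G(b))+o(|b'-b|).$$
Consequently,
$$\nabla\zeta_\delta(b)\in\partial_aL(b,\pi),\qquad|\nabla\zeta_\delta(b)|\le2\delta.\tag{5}$$

The set $c\,\partial d_C(G(a))$ consists of the $\pi$ with $|\pi|\le c$, $\lambda\ge0$ and $\lambda\cdot g(a)=0$. By (4), (5) and closedness of the graphs, every cluster point of such gradients as $\delta\downarrow0$ lies in $K_c(a,s)$. So this set is nonempty and, given $\varepsilon>0$, all these gradients are within $\varepsilon$ of it when $\delta$ is small. By (A4),
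$$H_\delta(r)\le V+\max_{\pi\in K_c(a,s)}\pi\cdot r+\varepsilon|r|\qquad\text{for }|r|<\delta^2/(2c).$$
If $|b-a|<\delta$ and $G(b)-r\in C$, then $f(b)\le H_\delta(r)$. This proves (2). □

## 3 Envelope Theorems with Partial Gradients

Under the GMFCQ at all solutions and Criterion 2.1, Theorem 3.1 of [11] asserts that
$$\begin{aligned}D_+V(s;x)&\ge\sup_{a\in A^*(s)}\ \inf_{\pi\in K(a,s)}\ \min_{\theta\in\partial_sL(a,s,\pi)}\theta\cdot x,\\ D^+V(s;x)&\le\sup_{a\in A^*(s)}\ \sup_{\pi\in K(a,s)}\ \max_{\theta\in\partial_sL(a,s,\pi)}\theta\cdot x.\end{aligned}\tag{6}$$

*Example 3.1* Let
$$\varphi(a,s)=\frac{2as^2}{a^2+s^2},\qquad\varphi(0,0)=0.$$
This function is Lipschitz, and $C^1$ in each variable separately. Maximize it subject to $a-s=0$. Both hypotheses hold and $V(s)=s$. Since $\varphi$ vanishes on both axes, $K(0,0)=\{0\}$ and $\partial_sL(0,0,0)=\{0\}$. At $s=0$, the upper bound in (6) fails for $x=1$ and the lower bound fails for $x=-1$.

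The proof in [11] splits an element of a joint gradient into elements of the two partial gradients, which requires extra regularity. If $\partial_a$ and $\partial_s$ are read instead as projections of the joint gradient, then (6) follows from Clarke's bounds, treated in Sect. 3.2.

### 3.1 The Main Bounds

Let $a\in A^*(s)$ satisfy Criterion 2.2 with constant $c$. Write $L_{a,\pi}=L(a,\cdot,\pi)$, and define
$$B(a,s;x)=\sup_{R>0}\ \liminf_{t\downarrow0}\ \max_{|y|\le R}\ \min_{\pi\in K_c(a,s)}\frac{L(a+ty,s+tx,\pi)-L(a,s,\pi)}{t}.$$
The dependence on $c$ is left implicit. The theorem is stated for the Hadamard derivatives $\underline DV\le D_+V$ and $\overline DV\ge D^+V$, so it applies to the Dini derivatives as well.

**Theorem 3.1** *For every Lipschitz program there are a σ-porous set $N$, and a set $N'$ covered by countably many Lipschitz hypersurfaces (countable if $m=1$), with the following properties. Let $a\in A^*(s)$ satisfy Criterion 2.2 with constant $c$, and let $x\in\mathbb R^m$.*

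(i) *If $s\notin N$ and $V$ is calm from below at $s$, then*
$$\underline DV(s;x)\ \ge\ B(a,s;x)\ \ge\ \min_{\pi\in K_c(a,s)}D_+L_{a,\pi}(s;x).$$

(ii) *If $s\notin N$ and $V$ is calm at $s$, then*
$$\overline DV(s;x)\ \le\ -B(a,s;-x)\ \le\ \max_{\pi\in K_c(a,s)}D^-L_{a,\pi}(s;x).$$

(iii) *If $s\notin N'$ and $V$ is differentiable at $s$, then both chains of inequalities hold.*

*Proof* Let $N=N_1\cup N_2$, with $N_2$ given by Lemma B.1. By Lemma 2.2, $\Pi=K_c(a,s)$ supports $a$. Note that $L(a,s,\pi)=V(s)$ for all $\pi\in\Pi$.

(i) Fix $R$, and take any $t_i\downarrow0$ and $x_i\to x$. Let $y_i$ attain the maximum in the definition of $B$ at $t=t_i$. Lemma 2.1, with $a_i=a+t_iy_i$ and $s_i=s+t_ix_i$, gives
$$V(s+t_ix_i)\ge\min_{\pi\in\Pi}L(a+t_iy_i,s+t_ix,\pi)-o(t_i),$$
because replacing $x_i$ by $x$ in $L$ costs $o(t_i)$. The first inequality follows.

For the second, take $y=0$. The difference quotients are Lipschitz in $\pi$, uniformly for small $t$, and $\Pi$ is compact. Hence the lower limit and the minimum can be interchanged.

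(ii) By Lemma B.1, $\overline DV(s;x)\le-\underline DV(s;-x)$. Now apply (i) in the direction $-x$.

(iii) Let $N'$ be the union, over the sets $E$ in the proof of Lemma 2.1, of the points of $E$ at which the contingent cone of $E$ is not $\mathbb R^m$. Lemma B.2 gives the required covering.

Fix $R$ and a rational $\varepsilon>0$, and choose $E\ni s$ as in that proof. Since $s\notin N'$, there are $t_i\downarrow0$ and $x_i\to x$ with $e_i=s+t_ix_i\in E$. Choose $y_i$ as above, apply (3) at $(a+t_iy_i,e_i)$, subtract $V(s)$, and divide by $t_i$. The left side tends to $\nabla V(s)\cdot x$. The error term is at most $3\varepsilon M(R+|x|)+o(1)$, where $M$ is a local Lipschitz constant of $G$.

Letting $\varepsilon\downarrow0$ and then taking the supremum over $R$, we get $\nabla V(s)\cdot x\ge B(a,s;x)$. The same inequality for $-x$ gives the upper bound. The inequalities between $B$ and the derivatives of $L$ did not use $s\notin N$. □

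Proposition 2.1 and (A1) now give a strengthened form of (6) under its original hypotheses.

**Corollary 3.1** *Let $s\notin N$. If Criterion 2.1 holds at $s$ and the GMFCQ holds at all solutions, then for every $x$,*
$$\sup_{a\in A^*(s)}\inf_{\pi\in K(a,s)}D_+L_{a,\pi}(s;x)\le D_+V(s;x)\le D^+V(s;x)\le\inf_{a\in A^*(s)}\sup_{\pi\in K(a,s)}D^-L_{a,\pi}(s;x).$$
*In particular (6) holds, even with an infimum over $a$ in its upper bound.*

*Application* Under these hypotheses, suppose that some solution $a$ has a unique multiplier $\pi$, and that $L_{a,\pi}$ is differentiable at $s\notin N$. Then Theorem 3.1 shows that $V$ is differentiable at $s$, with $\nabla V(s)=\nabla_sL(a,s,\pi)$. No continuity of derivatives is needed, in contrast with [11, Proposition 3.3], and the other solutions may have many multipliers.

### 3.2 Comparison with Joint Gradients

Let $\partial^+L$ denote the limiting superdifferential of $L$ in the pair $(a,s)$. Let $\Theta(a,s)$ be the set of $\theta$ such that
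$$(0,\theta)\in\partial^+L(a,s,\pi)\quad\text{for some }\pi\text{ with }\lambda\ge0,\ \lambda\cdot g(a,s)=0.$$
The standard joint estimates bound the Dini derivatives by extreme values of $\theta\cdot x$ over these sets. Those of [2, Sect. 6.5] and [3] use the larger sets defined by Clarke gradients.

**Proposition 3.1** *If Criterion 2.2 holds at $a\in A^*(s)$, then for every $x$,*
$$B(a,s;x)\ge\inf_{\theta\in\Theta(a,s)}\theta\cdot x,\qquad-B(a,s;-x)\le\sup_{\theta\in\Theta(a,s)}\theta\cdot x.$$

*Proof* It suffices to prove the first inequality. Let $\Pi=K_c(a,s)$ and $\Phi=\min_{\pi\in\Pi}L(\cdot,\cdot,\pi)$, and let $M$ be a local Lipschitz constant of $\Phi$. Applying (2) with $r=G(b,s)-G(a,s)$ gives $\Phi(b,s)\le V(s)+o(|b-a|)$.

Given $\varepsilon>0$, choose a small $\delta\le\varepsilon$ such that $\Phi(b,s)\le V(s)+\varepsilon|b-a|/2$ for $|b-a|\le\delta$. Define
$$W(s')=\max_{|b-a|\le\delta}\{\Phi(b,s')-\varepsilon|b-a|\}.$$
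Then $W$ is $M$-Lipschitz near $s$, and $W(s)=V(s)$. A maximizer $b$ satisfies
$$V(s)-M|s'-s|\le W(s')\le V(s)-\varepsilon|b-a|/2+M|s'-s|,$$
so $|b-a|\le4M|s'-s|/\varepsilon$. Hence $B(a,s;x)\ge D_+W(s;x)$.

If $s'$ is close to $s$, then $b$ is interior. If $W$ is also differentiable at $s'$, then $(0,\nabla W(s'))$ is a Fréchet supergradient of $\Phi-\varepsilon|\cdot-a|$ at $(b,s')$. By (A2) and (A3),
$$(\xi,\nabla W(s'))\in\partial^+L(b,s',\pi)\quad\text{for some }|\xi|\le\varepsilon\text{ and }\pi\in\operatorname{conv}\Pi.$$
These gradients are bounded, and their cluster points as $\varepsilon\downarrow0$ and $s'\to s$ belong to $\Theta(a,s)$. So, for any $\eta>0$, they are within $\eta$ of $\Theta(a,s)$ when $\varepsilon$ is small and $s'$ is near $s$. By (A4), $D_+W(s;x)\ge\inf_{\Theta(a,s)}\theta\cdot x-\eta|x|$. Let $\eta\downarrow0$. □

### 3.3 Bounds Along Paths

A path may run entirely inside $N$. The bounds still hold almost everywhere along it, in the direction of motion.

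**Theorem 3.2** *Let $\gamma:[0,1]\to S$ be Lipschitz, and let $V$ be calm at each $\gamma(t)$. For each $t$, choose any $a(t)\in A^*(\gamma(t))$ that satisfies Criterion 2.2, with a constant that may depend on $t$. Then, for almost every $t$,*
$$B(a(t),\gamma(t);\dot\gamma(t))\le(V\circ\gamma)'(t)\le-B(a(t),\gamma(t);-\dot\gamma(t)).\tag{7}$$
*If $\psi_1$ and $\psi_2$ are integrable, and almost everywhere $\psi_1$ is at most the left side of (7) and $\psi_2$ at least the right side, then*
$$\int_0^1\psi_1\,dt\le V(\gamma(1))-V(\gamma(0))\le\int_0^1\psi_2\,dt.$$

*Proof* Consider the Lipschitz program with parameter $t\in\,]0,1[$ and primitives $(f,G)(a,\gamma(t))$. Its value function $W=V\circ\gamma$ is calm everywhere, hence differentiable almost everywhere by Stepanov's theorem. Its multipliers at $t$ are those of (1) at $\gamma(t)$. Where $\gamma$ is differentiable, its bounds $B$ in the directions $\pm1$ equal those of (1) in the directions $\pm\dot\gamma(t)$. Theorem 3.1 gives (7).

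The rest is a classical argument [19, Theorem 7.21]. Let $Z$ be a null set, containing $0$ and $1$, outside which $W'\ge\psi_1$. Given $\varepsilon>0$, the Vitali–Carathéodory theorem [19, Theorem 2.25] provides an upper semicontinuous $u\le\psi_1$, bounded above, with $\int u>\int\psi_1-\varepsilon$. Subtract $\varepsilon+\sum_k1_{O_k}$ from $u$, where the $O_k\supset Z$ are open sets of total measure less than $\varepsilon$.

The new function $u$ is upper semicontinuous, equals $-\infty$ on $Z$, is less than $W'$ elsewhere, and satisfies $\int u>\int\psi_1-3\varepsilon$. Since $W$ has finite Dini derivatives, the continuous function $W(t)-\int_0^tu$ has a positive lower right Dini derivative at every $t<1$. It is therefore nondecreasing, and $W(1)-W(0)\ge\int\psi_1-3\varepsilon$. The upper bound is symmetric. □

### 3.4 Sharpness

**Theorem 3.3** *All the Lipschitz programs below satisfy Criterion 2.1 at every parameter and the GMFCQ at every solution.*

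(a) *For every σ-porous $E\subset\mathbb R^m$ there is a Lipschitz function $F$ on $\mathbb R^m\times\mathbb R^m$, of class $C^1$ in each argument separately, with the following property. At every $s\in E$, the program $\max\{F(a,s):a-s=0\}$ violates the upper bound in (6) for some $x$, and the program with objective $-F$ violates the lower bound.*

(b) *For every countable $E\subset\mathbb R$ there is a program of this form with an affine value function for which (6) fails at every point of $E$.*

(c) *There is a program with $n=3$, $S=\,]0,1[$ and $V\equiv0$ such that, at every parameter and every solution, the primitives are differentiable in the choice and in the parameter separately, the classical Lagrange multiplier is unique, and the derivative of the corresponding Lagrangian in $s$ is $-1$.*

*Proof* The hypotheses will be evident: in each case the constraints are affine of full rank and the solutions are locally bounded. In (a) and (b) we may assume that $E$ is nonempty.

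(a) Weighted sums of distance functions are a known source of nondifferentiability on σ-porous sets [20, Chap. 3]. We build such a sum into the diagonal of $F$.

Write $E=\bigcup_jE_j$ with $E_j$ porous and nonempty. Let $Z_j$ be the closure of $E_j$, and $d_j$ the distance to $Z_j$. After rescaling, the regularized distance [21, Chap. VI, Theorem 2] is a 1-Lipschitz function $\Delta_j$, smooth off $Z_j$, with
$$\kappa d_j\le\Delta_j\le d_j/2,$$
where $\kappa>0$ depends only on $m$. Take a smooth $\chi:\mathbb R^m\to[0,1]$, supported in the open unit ball and equal to $1$ near $0$. Put
$$F_j(a,s)=\Delta_j(s)\,\chi\!\left(\frac{a-s}{\Delta_j(s)}\right)\ \text{ for }s\notin Z_j,\qquad F_j(a,s)=0\ \text{ for }s\in Z_j.$$

The function $(u,\tau)\mapsto\tau\chi(u/\tau)$ has a bounded gradient on $\tau>0$ and tends to $0$ with $\tau$. So the $F_j$ share a Lipschitz constant. Each $F_j(\cdot,s)$ is smooth. If $F_j(a,s)\ne0$, then $|a-s|<d_j(s)/2$, whence $0<d_j(a)<3d_j(s)/2$. Thus $F_j(a,\cdot)$ vanishes identically if $a\in Z_j$, and vanishes near $Z_j$ otherwise. It is smooth in both cases.

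Choose $c_j>0$ with $\sum c_j(1+\Delta_j(0))<\infty$, and let $F=\sum c_jF_j$. Then $F$ is Lipschitz and separately $C^1$, and
$$V=\sum_jc_j\Delta_j,\qquad\nabla_aF(s,s)=0,\qquad\nabla_sF(s,s)=\sum_{j:\,s\notin Z_j}c_j\nabla\Delta_j(s).$$
The only multiplier is $0$, so both bounds in (6) equal $\nabla_sF(s,s)\cdot x$.

Let $s\in E_i$. The part of the sum defining $V$ with $s\notin Z_j$ is differentiable at $s$, with gradient $\nabla_sF(s,s)$. The remaining part vanishes at $s$ and is at least $c_i\kappa d_i$. By porosity and compactness of the unit sphere, $D^+d_i(s;x)>0$ for some $x$. Therefore $D^+V(s;x)>\nabla_sF(s,s)\cdot x$. Changing the sign of $F$ changes the sign of $V$ and violates the lower bound.

(b) List $E$ without repetitions as $\{s_j\}$. Choose $c_j>0$ with $\sum c_j(1+|s_j|)<\infty$, and let
$$F(a,s)=\sum_jc_j\varphi(a-s_j,s-s_j),$$
with $\varphi$ as in Example 3.1. Then $F$ is Lipschitz and separately $C^1$, and $V$ is affine with slope $\sum c_j$. At $s_i$ both bounds in (6) equal $(F_a+F_s)(s_i,s_i)\,x=x\sum_{j\ne i}c_j$.

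(c) By Whitney's example [22], there are $\omega\in C^1(\mathbb R^2)$ and a compact arc $\Gamma$ with $\nabla\omega=0$ on $\Gamma$ and $\omega(\Gamma)=[0,1]$. Choose $(u,w)\in\mathbb R\times\mathbb R^2$, subject to $u-s=0$, to maximize
$$f=\varphi\big(u-\omega(w),s-\omega(w)\big)-\big(u-\omega(w)\big)-\big(s-\omega(w)\big)^2-d(w,\Gamma)^2.$$
On the feasible set the first two terms cancel. So $V\equiv0$, and the solutions are the pairs $(s,w)$ with $w\in\Gamma$ and $\omega(w)=s$.

At such a point, $\nabla\omega(w)=0$. Together with $|\varphi(\alpha,\sigma)|\le|\sigma|$, this gives
$$f(u',w',s)=-(u'-s)+o(|w'-w|),\qquad f(s,w,s')=-(s'-s)^2.$$
The classical multiplier is $\mu=-1$, and the derivative of $f-\mu(u-s)$ in $s$ is $-1$. □

By Corollary 3.1 and part (a), a set is contained in the failure set of (6) for some program satisfying its hypotheses if and only if it is σ-porous. Part (c) shows that generalized gradients cannot be dispensed with in the choice variable, although Theorem 3.1 dispenses with them in the parameter.

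*Example 3.2* In (a), take $m=1$ and a single term $F=F_1$, where $Z_1$ is a Cantor set of positive measure. At $s\in Z_1$ the outer bounds of Theorem 3.1 both vanish, so they identify $V'(s)=0$ on $Z_1\setminus N$.

On each bounded gap of $Z_1$, however, $V=\Delta_1$ has slopes at least $\kappa$ and slopes at most $-\kappa$. Their limits belong to $\Theta(s,s)$, so the joint bounds differ by at least $2\kappa|x|$ throughout $Z_1$. Except at countably many points of $Z_1$, gaps accumulate on both sides. The same difference therefore remains in any bounds read off the directional limiting subdifferentials of $V$.

## 4 Applications

### 4.1 Dynamic Programming Without Concavity or Interiority

Let $A=S$, let $f$ and $g$ be locally Lipschitz, and let $0<\beta<1$. Suppose that $V$ is a locally Lipschitz solution of
$$V(s)=\max\{f(a,s)+\beta V(a):g(a,s)\le0\}.$$
To use the first-order and envelope conditions together, one needs a multiplier that serves in both; see Marimon and Werner [23] for concave problems.

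**Proposition 4.1** *There is a set $N'$, covered by countably many Lipschitz hypersurfaces, with the following property. If $V$ is differentiable at $s\notin N'$ and the GMFCQ holds at $a\in A^*(s)$, then some $\lambda\ge0$ with $\lambda\cdot g(a,s)=0$ satisfies both*
$$0\in\partial_af(a,s)+\beta\,\partial V(a)-\sum_i\lambda_i\partial_ag_i(a,s)$$
*and*
$$\nabla V(s)\in\partial_sf(a,s)-\sum_i\lambda_i\partial_sg_i(a,s).$$

*Proof* Use Proposition 2.1(a) and Theorem 3.1(iii), with objective $f(a,s)+\beta V(a)$. By the sum rule, the first inclusion holds for $\lambda\in K_c(a,s)$. Clarke gradients are convex and $\lambda\ge0$, so it also holds on $\operatorname{conv}K_c(a,s)$.

For the same reason, the union $\Xi$ of the right sides of the second inclusion over $\lambda\in\operatorname{conv}K_c(a,s)$ is convex. It is also compact. By Theorem 3.1(iii) and (A1), $\nabla V(s)\cdot x\le\max_{\theta\in\Xi}\theta\cdot x$ for all $x$. Hence $\nabla V(s)\in\Xi$. □

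With one state variable, only countably many points of differentiability are excluded.

### 4.2 Saddle Points with Arbitrary Choice Sets

Now let $A$ be any set, such as a set of infinite-horizon plans, and impose one constraint $g_\tau(a,s)\le0$ for each date $\tau\in\mathbb N$. Call $(a,\lambda)$ a *saddle point* at $s$ if $a\in A^*(s)$, $\lambda\in\ell^1_+$, $\lambda\cdot g(a,s)=0$, and $L(b,s,\lambda)\le V(s)$ for all $b\in A$.

**Proposition 4.2** *Suppose that $g(a,s)\in\ell^\infty$ for all $(a,s)$, and that the functions $f(a,\cdot)$ and $g_\tau(a,\cdot)$ are differentiable with a common Lipschitz constant $M$. Suppose that, for some constant $c$, each $s$ admits a saddle point with $\|\lambda\|_1\le c$. Then $V$ is Lipschitz. Outside a σ-porous set it is differentiable, with $\nabla V(s)=\nabla_sL(a,s,\lambda)$ for every saddle point. For every Lipschitz path $\gamma$ in $S$ and every selection of saddle points along it,*
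$$V(\gamma(1))-V(\gamma(0))=\int_0^1\nabla_sL(a(t),\gamma(t),\lambda(t))\cdot\dot\gamma(t)\,dt.$$

*Proof* Let $\lambda$ belong to a saddle point at $s$ with $\|\lambda\|_1\le c$, and let $a'\in A^*(s')$. Then
$$V(s')\le L(a',s',\lambda)\le V(s)+M(1+c)|s'-s|,$$
so $V$ is Lipschitz.

Give $A$ the trivial topology, and take $Y=\ell^\infty$, $C=\ell^\infty_-$ and $P=\ell^1$. For any saddle point $(a,\lambda)$, the inequality $g(b,s)\le r$ implies $f(b,s)\le V(s)+\lambda\cdot r$. So $\{\lambda\}$ supports $a$. The function $L(a,\cdot,\lambda)$ is differentiable by dominated convergence.

For $s\notin N_1\cup N_2$, Lemma 2.1 with $a_i=a$ gives $\underline DV(s;x)\ge\nabla_sL\cdot x$ for all $x$. Lemma B.1 then gives $\overline DV(s;x)\le\nabla_sL\cdot x$. This proves the second claim.

Apply the same argument to the program with parameter $t$, at the points where $\gamma$ is differentiable. It identifies the derivative of the Lipschitz function $V\circ\gamma$ almost everywhere. □

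Corollary 5 of Milgrom and Segal [10] gives this integral formula for concave programs with a compact choice set, finitely many constraints and jointly continuous derivatives. Their Theorem 4, whose proof also uses a countable base, requires equidifferentiability and continuity of the derivative in the choice and in the multiplier. Proposition 4.2 needs none of these conditions.

Separability of $P$ cannot be dropped from Lemma 2.1. For $s\in\,]0,1[$, maximize $a$ subject to $a\le|\tau-s|$ for all $\tau\in[0,1]$. The Dirac mass $\delta_s$ supports the solution $0$, but $V\equiv0$ and $L(0,s',\delta_s)=|s'-s|$.

## 5 Conclusions

Under exact penalization and calmness of the value function, the multipliers of a Lipschitz program at a fixed parameter control its marginal values outside a σ-porous set. They also control the change in value along each Lipschitz path on which these assumptions hold. No smaller class of exceptional sets suffices.

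The theorem makes no claim at an exceptional parameter. There the joint estimates remain the appropriate tool, when their stronger constraint qualifications hold. When multipliers are not unique our bounds need not coincide, and exact formulas call for more structure, as in [9] or Proposition 4.2.

## Appendices

### Appendix A. Derivatives and Gradients

As usual, $D_+\phi(s;x)$ and $D^+\phi(s;x)$ are the lower and upper limits of $(\phi(s+tx)-\phi(s))/t$ as $t\downarrow0$. We put $D^-\phi(s;x)=-D_+\phi(s;-x)$. The Hadamard versions $\underline D\phi$ and $\overline D\phi$ use $s+tx'$ and let $x'\to x$ as well. If both equal the same linear function of $x$, then $\phi$ is differentiable at $s$.

The limiting superdifferential $\partial^+\phi$ consists of the limits of Fréchet supergradients at nearby points. For locally Lipschitz functions we use the following facts [2, Chap. 2], [24, Chaps. 8–10].

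**(A1)** $\partial^+\phi\subset\partial\phi$. Moreover $\min_{\theta\in\partial\phi(s)}\theta\cdot x\le D_+\phi(s;x)$ and $D^-\phi(s;x)\le\max_{\theta\in\partial\phi(s)}\theta\cdot x$.

**(A2)** Both $\partial$ and $\partial^+$ have closed graphs, are bounded by the Lipschitz constant, and satisfy the inclusion sum rule. Consequently $\partial^+L$, and $\partial_aL$ for fixed $s$, have closed graphs also when $\pi$ varies.

**(A3)** For compact $\Pi\subset\mathbb R^{p+q}$,
$$\partial^+\Big(\min_{\pi\in\Pi}L(\cdot,\cdot,\pi)\Big)(a,s)\subset\bigcup_{\pi\in\operatorname{conv}\Pi}\partial^+L(a,s,\pi).$$
This is the chain rule [24, Theorem 10.49] with the convex outer function $(\alpha,r)\mapsto\max_\Pi\pi\cdot r-\alpha$.

**(A4)** If $\nabla\phi\cdot x\le\kappa$ almost everywhere in an open ball containing $z$ and $z+x$, then $\phi(z+x)-\phi(z)\le\kappa$. This follows from Fubini's theorem and continuity.

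### Appendix B. Porous Sets

For $E\subset\mathbb R^m$, let
$$E^{\rm por}=\Big\{s\in E:\ \limsup_{s'\to s}\frac{d(s',E)}{|s'-s|}>0\Big\}.$$
The set $E$ is *porous* if $E=E^{\rm por}$, and *σ-porous* if it is a countable union of porous sets. The set $E^{\rm por}$ is always porous, and $d(s',E)=o(|s'-s|)$ when $s\in E\setminus E^{\rm por}$. Every σ-porous set is null and meager, and the converse is false [25].

The next lemma is a variant of the symmetry results in [12–14].

**Lemma B.1** *For any $V:S\to[-\infty,\infty]$ there is a σ-porous set $N_2$ such that, if $s\notin N_2$ and $V$ is calm from above at $s$, then $\overline DV(s;x)\le-\underline DV(s;-x)$ for all $x$.*

*Proof* For an open ball $O$ with rational center and radius, a rational $\kappa$ and an integer $k\ge1$, let $E$ be the set of $e\in S_k^+$ such that
$$V(e-tx')\ge V(e)-\kappa t\quad\text{whenever }x'\in O,\ 0<t<1/k,\ e-tx'\in S.$$
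Let $N_2$ be the union of the sets $E^{\rm por}$.

If $\kappa>-\underline DV(s;-x)$ is rational, then $s\in E$ for some $O\ni x$ and some $k$. Take $t_i\downarrow0$ and $x_i\to x$. Since $s\notin E^{\rm por}$, there are points $e_i=s+t_ix_i'\in E$ with $x_i'-x_i\to0$. For large $i$,
$$V(s+t_ix_i)\le V(e_i)+kt_i|x_i-x_i'|\le V(s)+\kappa t_i+o(t_i).$$
Hence $\overline DV(s;x)\le\kappa$. □

The following fact is classical [26, Chap. IX].

**Lemma B.2** *The points of $E\subset\mathbb R^m$ at which its contingent cone is not $\mathbb R^m$ are covered by countably many Lipschitz hypersurfaces.*

*Proof* At such a point $s$, the set $E$ contains no point of $s+\Gamma$ within distance $1/k$ of $s$, for some $k$ and some open circular cone $\Gamma$ from a fixed countable family. Group the points by $(\Gamma,k)$, and split each group into countably many pieces of diameter less than $1/k$. Differences of points in one piece avoid $\Gamma\cup-\Gamma$. So each piece lies on a Lipschitz graph over the hyperplane orthogonal to the axis of $\Gamma$. When $m=1$, each piece has at most one point. □

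### Appendix C. An Error Bound

**Lemma C.1** *If the GMFCQ holds at $a\in A^*(s)$, there is $c_0$ such that, for all $(b,s')$ near $(a,s)$,*
$$d(b,D(s'))\le c_0\rho,\qquad\text{where }\rho=d_C(G(b,s))+|s'-s|.$$

*Proof* Inactive constraints remain inactive nearby, so we discard them. Let $M>0$ be a local Lipschitz constant of $G$. By compactness there is $\alpha>0$ such that $\gamma y\le-2\alpha$ componentwise in Definition 2.2. There is also a compact convex neighborhood $\mathcal J$ of $\partial_ah(a,s)$ on which the right inverses $J^+=J^{\top}(JJ^{\top})^{-1}$ exist and have norm at most some $\kappa>0$. Put $\eta=\alpha/(2M\kappa)$.

Almost everywhere in a small ball $U$ around $a$, with $s$ fixed,
$$\nabla_ah\in\mathcal J,\qquad\nabla_ag\,y\le-\alpha,\qquad|\nabla_ah\,y|\le\eta.$$
We may assume $\rho>0$. Set
$$\tau=\frac{2\big(1+M+M\kappa(3+M)\big)}{\alpha}\,\rho,\qquad b_1=b+\tau y,\qquad R=(3+M)\rho+\eta\tau.$$
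When $(b,s')$ is close to $(a,s)$, the ball of radius $\kappa R$ around $b_1$ lies in the concentric half of $U$. By (A4),
$$g_i(b_1,s)\le\rho-\alpha\tau,\qquad|h(b_1,s)|\le\rho+\eta\tau.$$

Mollify $h(\cdot,s)$ to obtain a smooth $\tilde h$ with $|\tilde h-h(\cdot,s)|\le\rho$ and $\nabla\tilde h\in\mathcal J$ on that half ball. For $|u|\le R$, let $z(u)$ be the value at time $1$ of the solution of $\dot z=\nabla\tilde h(z)^+u$ that starts at $b_1$. Then $z(u)$ is continuous in $u$, and
$$|z(u)-b_1|\le\kappa R,\qquad\tilde h(z(u))=\tilde h(b_1)+u.$$
Consequently,
$$|u-h(z(u),s')|\le|\tilde h(b_1)|+(1+M)\rho\le R.$$
By Brouwer's theorem, $h(b_2,s')=0$ for some $b_2=z(u)$. If $q=0$, simply take $\kappa=1$ and $b_2=b_1$. In either case,
$$g_i(b_2,s')\le\rho-\alpha\tau+M\kappa R+M\rho=0$$
by the choice of $\eta$ and $\tau$. So $b_2\in D(s')$, and $|b_2-b|\le\tau|y|+\kappa R$, which is a fixed multiple of $\rho$. □
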